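\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\III}{\mathrm{III}}
\newcommand{\IV}{\mathrm{IV}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The worst-case delay of sequential arrivals to a linear slowdown processor sharing system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the subgame perfect equilibria of the ordered arrival game of Ravner, Haviv and Vu with a large number $N$ of users. The load $\rho\in(0,1)$ and the travel time penalty $\gamma>0$ are fixed. We give an explicit upper bound, of order $N$, on the lateness of each user. If $\rho<2/(4+\gamma)$ then this bound is attained to first order by \emph{every} equilibrium of an explicit open set of instances. In these instances $N-4$ users wish to leave at about the same time, and four users wish to leave order $N$ time units later. It follows that, at these loads, the sequential outcome is not determined by the limiting distribution of the desired departure times. For every $\rho\in(0,1)$ and $\gamma>0$, the worst-case ratio of the equilibrium cost to the optimal cost is $\Theta(N^2)$, even if the best subgame perfect equilibrium is selected. For equilibria of the simultaneous game the ratio is bounded.
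\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

Users of a congested facility can often see who went before them. Ravner, Haviv and Vu \cite{RHV} modelled this situation as a game in which $N$ users enter a route one after another, in the order of their desired departure times. The common travel speed decreases linearly with the number of users present. Each user pays for his travel time and for the squared deviation from his desired departure time. They found the subgame perfect Nash equilibria (SPNE) for two users, and observed that these are close to the equilibria of the simultaneous game when the interaction is weak. For larger populations they turned to numerical analysis of the simultaneous game, and they asked whether a fluid approximation of the game can be solved.

This paper concerns the sequential game with many users. One might expect the order of moves to lose its importance when each user has an effect of order $1/N$ on the speed. We show that this can fail at arbitrarily light loads. Let $\rho$ be the fraction of the speed that is lost when all users travel together, and let $\gamma$ be the travel time penalty. Our results, for fixed $\rho$ and $\gamma$ and large $N$, are the following.
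\begin{itemize}
\item In every SPNE of every instance, user $k$ is late by at most
\[
N\int_{1-k/N}^1\frac{\rho s}{1-\rho s}\,ds+o(N)
\]
(Theorem \ref{thm:upper}).
\item If $\rho<2/(4+\gamma)$ then the bound is sharp. Take $N-4$ users who wish to leave at about time $0$, and add four users with explicit desired times of order $N$. In every SPNE, each of the $N-4$ users is late by the displayed amount, up to $o(N)$ (Theorem \ref{thm:main} and Corollary \ref{cor:sharp}). Without the four users everybody leaves by time $1$.
\item At the same loads, changing four desired times in a bounded population can send a positive fraction of the users to infinity. So no fluid model that depends only on the limiting distribution of desired times predicts the SPNE for all populations (Corollary \ref{cor:fluid}). The four desired times grow with $N$.
\item For all $\rho\in(0,1)$ and $\gamma>0$ the sequential price of anarchy is $\Theta(N^2)$, and so is the corresponding ratio for the best SPNE (Corollary \ref{cor:poa}).
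\end{itemize}

The mechanism is as follows. A user who is already late fears that all his followers will enter together with him. He is therefore willing to wait, if waiting makes the next user wait as well. That user is in the same position with respect to his own followers. In the resulting schedule the route is lightly used, and a typical user waits outside for about as long as all his followers together could have delayed him inside. This chain needs a last link, which the four users provide. Their equilibrium response has a jump of size $\Theta(N^{-4})$, and backward induction amplifies the jump to a delay of order $N$. The proof never computes the equilibrium strategies. It follows prescribed sequences of deviations, and so it applies under any tie-breaking.

Arrival time games go back to Vickrey \cite{V} and to Glazer and Hassin \cite{GH}, and are surveyed in \cite{HR}. Fluid models in which the speed depends on the number of users present are studied in \cite{MH,Ameli}. For a simultaneous queueing game, Juneja and Shimkin \cite{JS} justified the fluid approximation by a limit theorem. The centralized problem for the present system was studied by Ravner and Nazarathy \cite{RN}, and we use their form of the dynamics. We know of no earlier analysis of the SPNE outcomes of this game beyond two users.

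The sequential price of anarchy was introduced by Paes Leme, Syrgkanis and Tardos \cite{PST}. The closest result to ours is that of Correa, de Jong, de Keijzer and Uetz \cite{CJKU}, who showed that it is unbounded for affine network routing, where the ordinary price of anarchy is bounded. See \cite{BFMM,CGMMP} for machine scheduling and \cite{GS} for the role of ties. In those lower bounds the network or the processing times are designed for the purpose. Here there is one resource, all users but four may be identical, and all equilibria are bad. Our result also contrasts with sequential quantity competition, where the total output tends to the competitive level \cite{Robson,Hin}. Thresholds that recede under backward induction are familiar from the contribution game of Admati and Perry \cite{AP}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Traffic model}\label{sec:model}

Users $1,\ldots,N$ travel on a route of length $1$. When $q$ users are present each of them moves at speed $1-\alpha(q-1)$. The free flow speed $\beta$ of \cite{RHV} is set to $1$. The general case is recovered by a change of time unit, which replaces $(\alpha,\gamma)$ by $(\alpha/\beta,\gamma\beta)$. User $i$ arrives at $a_i$, departs at $d_i$, and pays
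\[
c_i=(d_i-d_i^*)^2+\gamma(d_i-a_i)=\varphi_i(d_i)-\gamma a_i,\qquad \varphi_i(d):=(d-d_i^*)^2+\gamma d,
\]
where $d_1^*\le\cdots\le d_N^*$.

Throughout, $\gamma>0$ is fixed, $\alpha=\alpha_N$ satisfies $\alpha N\to\rho\in(0,1)$, and $N$ is sufficiently large. The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\rho$ and $\gamma$, and on $K$ in statements that involve a constant $K$. A quantity written as $\Theta(\cdot)$ is positive. Define
\[
P:=\frac1{1-\alpha N},\qquad \pi(x):=\frac{\alpha x}{1-\alpha x},\qquad L(x):=\int_0^x\pi(y)\,dy .
\]
The time needed per unit of distance with $q\geq1$ users present is $p(q):=1+\pi(q-1)$, and we set $p(0):=1$. All travel times lie in $[1,P]$.

We use two descriptions of the dynamics. Users leave in the order of their arrival, so for $a_1\le\cdots\le a_N$,
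\begin{equation}\label{eq:dyn}
d_i=a_i+1+\alpha\sum_{j<i}(d_j-a_i)^++\alpha\sum_{j>i}(d_i-a_j)^+ ,
\end{equation}
as in the proof of \cite[Proposition 3.1]{RN}. The second description is the usual virtual time of processor sharing. Imagine an \emph{odometer} that advances at rate $1/p(q)$. If user $i$ arrives at reading $x_i$ then he leaves at reading $x_i+1$. The time between two readings is the integral of $p(q)$ between them.

\begin{lemma}\label{lem:dyn}
The following hold for any set of at most $N$ users.
\begin{enumerate}
\item[(a)] Fix $a_1\le\cdots\le a_k$, and delay the arrivals of the other users from $a_j\ge a_k$ to $a_j'\in[a_j,\infty]$. The other users need not be ordered. Then
\[
\alpha\sum_{j>k}\min\{a_j'-a_j,(d_k-a_j)^+\}\le d_k-d_k'\le\alpha P\sum_{j>k}\min\{a_j'-a_j,P\}.
\]
\item[(b)] If $\mathbf a,\mathbf a'$ are ordered and $H=\|\mathbf a'-\mathbf a\|_1$, then $d_i'-d_i=\theta_i(a_i'-a_i)+O(\alpha H)$ for some $\theta_i\in[1/P,P]$.
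\item[(c)] Let an ordered vector $h$ of arrivals be followed by a batch of $j$ users at time $t$, and by nobody else. Let $D_j(t;h)$ be the departure time of the batch. If $q$ users of $h$ are still present at $t$ then the right derivative in $t$ is
\[
D_j'=1-\frac{p(q+j)-p(j)}{p(q)}\in[2-P,1].
\]
In particular $D_1'=\sigma_q:=1-\alpha q(1+\alpha p(q+1))\ge1-\rho-o(1)$. Moreover, $D_j-D_{j-i}\ge\pi(i)$ for $0\le i<j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first $k$ equations in \eqref{eq:dyn} form a closed system $\mathbf d=G(\mathbf d;\mathbf a)$ for $d_1,\ldots,d_k$. The map $G$ is nondecreasing in $\mathbf d$ and nonincreasing in $a_j$ for $j>k$. It is a contraction in $\mathbf d$ in the maximum norm, with modulus at most $\alpha N$. Hence $\mathbf d'\le\mathbf d$, and
\[
G_k(\mathbf d;\mathbf a)-G_k(\mathbf d;\mathbf a')\le d_k-d_k'\le P\,\|G(\mathbf d;\mathbf a)-G(\mathbf d;\mathbf a')\|_\infty .
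\]
This gives the claim, since $d_i-a_j\le P$ for $i\le k<j$.

(b) Write \eqref{eq:dyn} as $f(d_i)=g(a_i)+1$, where $f(d)=d-\alpha\sum_{j>i}(d-a_j)^+$ and $g(a)=a+\alpha\sum_{j<i}(d_j-a)^+$. Both functions have slopes in $[1/P,1]$. Therefore
\[
|d_i'-d_i-\theta_i(a_i'-a_i)|\le\alpha P\Big(H+\sum_{j<i}|d_j'-d_j|\Big).
\]
The discrete Gronwall inequality gives $\sum_j|d_j'-d_j|\le CH$, and the claim follows.

(c) Let $x$ be the reading at time $t$, and let $q(y)$ count the users of $h$ with $x_i+1>y$. Then $D_j=t+\int_x^{x+1}p(q(y)+j)\,dy$. Differentiate, using $q(x+1)=0$ and $dx/dt=1/p(q)$. The formula for $\sigma_q$ follows from $p(q+1)/p(q)=1+\alpha p(q+1)$ for $q\ge1$. The last claim follows from the convexity of $p$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Ordered arrival game}\label{sec:game}

A \emph{history} of length $k$ is an ordered vector $h=(a_1,\ldots,a_k)$. User $k+1$ observes it and chooses $a_{k+1}\in[a_k,\infty)$, where $a_0:=-\infty$. We call $a_{k+1}-a_k$ his \emph{wait}.

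\begin{definition}
An SPNE assigns an arrival time to every user after every history, so that each assigned time minimizes the user's cost when the later users follow the assignment. The \emph{continuation} of a history is the schedule that the SPNE generates from it.
\end{definition}

This is the sequential game of \cite{RHV}. Its equilibria exist by the standard argument for games of perfect information (see Harris \cite{Harris}). We include the argument because the action sets are unbounded.

\begin{proposition}
An SPNE exists for any desired departure times.
\end{proposition}

\begin{proof}
We define nonempty sets $\mathcal E(h)$ of schedules, locally bounded and with a closed graph, by backward induction. For a complete schedule let $\mathcal E(h)=\{h\}$. For $h$ of length $k<N$ let
\[
u(h)=\inf_{t\ge a_k}\ \max_{\mathbf a\in\mathcal E(h,t)}c_{k+1}(\mathbf a),\qquad
\mathcal E(h)=\Big\{\mathbf a\in\bigcup_{t\ge a_k}\mathcal E(h,t):c_{k+1}(\mathbf a)\le u(h)\Big\}.
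\]
The function $u$ is upper semicontinuous. The cost $c_{k+1}$ is continuous and tends to infinity uniformly as $|t|\to\infty$. So the graph is closed, the sets are locally bounded, and a limit point of a minimizing sequence lies in $\mathcal E(h)$. Now let the users follow a schedule in $\mathcal E(\emptyset)$. After a deviation to $t$ at a history $h$, let them switch to the schedule in $\mathcal E(h,t)$ that is worst for the deviator. This is an SPNE.
\end{proof}

From now on an arbitrary SPNE is fixed. A user can always arrive together with his predecessor, and this limits how long he waits.

\begin{lemma}\label{lem:wait}
In the continuation of any history of length $k\ge0$, the following hold for $j>k$.
\begin{enumerate}
\item[(a)] $d_j^*-C\le a_j\le\max\{a_{j-1},d_j^*\}+C$.
\item[(b)] $a_j\le\max\{a_k,d_j^*\}+L(N-k)-L(N-j)+C\big(1+(N-k)/\sqrt N\big)$.
\item[(c)] If $a_{j-1}-d_j^*$ exceeds a suitable constant then $a_j-a_{j-1}\le C\alpha(N-j)$.
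\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t=\max\{a_{j-1},d_j^*-1\}$ and $x=t+1-d_j^*\geq 0$. Arriving at $t$ costs at most $(x+P)^2+\gamma P$, so $|d_j-d_j^*|\le x+C$. This gives the upper bound, and also the lower bound if $x=0$. If $x>0$ then $a_j\ge a_{j-1}>d_j^*-1$.

(b) Let $y=1+(N-k)/\sqrt N$ and $B=\max\{a_k,d_j^*\}+P+y$. We may assume $a_j>B$. Let $i$ be the first user with $a_i>B$. By (a), $a_i\le B+C$.

Consider a user $l\in(i,j]$ with wait $\Delta_l$, and put $x=a_{l-1}+1-d_l^*\ge y$. Let $Q_l$ be the number of his predecessors present at time $a_{l-1}$, and let $\pi_l=\pi(N-l+Q_l)$. With a zero wait his travel time would be at most $1+\pi_l$. Thus $(x+\Delta_l)^2\le(x+\pi_l)^2+\gamma\pi_l$, and so
\[
\Delta_l\le\pi_l+\frac{\gamma\pi_l}{2y}.
\]
If $Q_l\le\sqrt N$ then $\pi_l\le Cy/\sqrt N$ and $\Delta_l\le\pi(N-l)+C/\sqrt N$. These waits sum to at most $L(N-k)-L(N-j)+Cy$.

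Among the times $a_{l-1}$ with $Q_l>\sqrt N$, select the earliest, discard those at most $P$ after it, and repeat. The sets of users present at the selected times are disjoint and contain none of the first $k$ users. So at most $y$ times are selected. Each wait is at most $C$ by (a), and the waiting intervals do not overlap. Hence these waits sum to at most $(P+C)y$.

(c) A wait $\Delta$ gives a departure time $d\ge D_1(a_{j-1})+c\Delta$. A zero wait gives a departure time $d'\le D_1(a_{j-1})+C\alpha(N-j)$. Both bounds follow from Lemma \ref{lem:dyn}(a,c). Optimality requires $\varphi_j(d)-\varphi_j(d')\le\gamma\Delta$. If $a_{j-1}-d_j^*$ is large enough then $\varphi_j'\ge2\gamma/c$ on $[a_{j-1},\infty)$. So $d-d'\le c\Delta/2$, and the claim follows.
\end{proof}

Parts (a) and (b), applied to the empty history, give our upper bound.

\begin{theorem}\label{thm:upper}
Let $\rho\in(0,1)$ and $\gamma>0$. For any desired departure times, in every SPNE,
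\[
-C\le d_k-d_k^*\le L(N)-L(N-k)+C\sqrt N,\qquad k=1,\ldots,N.
\]
\end{theorem}

The proof assumes that each user fears the worst from all his followers and is made to wait as long as this fear allows. Our main result is that four users can force this to happen.

\begin{theorem}\label{thm:main}
Let $\gamma>0$ and $0<\rho<2/(4+\gamma)$. There is a constant $b>0$ with the following property. Let $m=m_N$ be integers with $m/N^{2/3}\to\infty$ and $(N-m)/N^{2/3}\to\infty$. Put $n=N-4$ and $T=L(m)$. Suppose that $d_n^*\le0$, that $d_k^*\ge-b$ for all $k\ge N-2m$, and that the last four desired times are within $1/N$ of
\[
T+1-N^{-1/3},\qquad T+\tfrac32,\qquad T+2,\qquad T+\tfrac94 .
\]
Then for all large $N$, in every SPNE,
\[
a_k\ge L(m)-L(N-k)-\frac{Cm}{\sqrt N},\qquad N-m\le k\le n .
\]
\end{theorem}

Sections \ref{sec:four} and \ref{sec:general} prove this theorem, and its assumptions are in force there. Note that $T\to\infty$ and that $P$ is bounded away from $2$. We call users $1,\ldots,n$ the \emph{commuters}, denote the last four users by I, II, III and IV, and write $\eps=N^{-1/3}$.

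%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Four-user subgame}\label{sec:four}

For a history $h$ of length $n$, let $e_j(h)$ be the departure time of commuter $j$ in the absence of users I--IV, and let $e(h)=e_n(h)$. Call $h$ \emph{regular} if $e(h)\le T+0.02$. In this section we analyse the subgames that follow regular histories.

We describe the action of user I by $w=D_1(a_\I;h)$, the time at which he would leave if nobody followed him. Let $A_h(w)$ be the corresponding arrival time, and let $W=[T+\frac78,T+\frac98]$. We have $D_1(t;h)=t+1$ for $t\ge e(h)$, and $D_1'\ge\frac12$. Hence, for regular $h$ and $w\in W$,
\begin{equation}\label{eq:Arange}
a_n<T-\tfrac12<A_h(w)\le w-1 .
\end{equation}

\begin{proposition}\label{prop:jump}
There are a point $w_0=T+1+O(\alpha)$ and affine functions $F_0,F_1$, with $F_i(w)=w+O(\alpha)$ on $W$ and $F_i'=1+O(\alpha)$, such that
\[
F_0(w_0)-F_1(w_0)=\Theta(\alpha^4)
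\]
and the following holds. If user I chooses $w\in W$ after any regular history, then in the continuation
\begin{enumerate}
\item[(a)] $d_\I=F_0(w)$ if $w<w_0$, and $d_\I\in\{F_0(w_0),F_1(w_0)\}$ if $w=w_0$;
\item[(b)] $d_\I=F_1(w)$ if $w_0<w\le w_0+\gamma\alpha/8$;
\item[(c)] $d_\I\ge F_0(w)-C\alpha^2$ in all cases.
\end{enumerate}
\end{proposition}

\begin{proof}
The commuters leave by time $T+0.02+O(\alpha)$. Each of users II, III and IV can in turn secure a cost of $\gamma+O(\alpha)$ by arriving one time unit before his desired time. So he arrives within $O(\sqrt\alpha)$ of that moment. It is therefore enough to carry out the backward induction on windows of radius $\alpha^{1/3}$ around $T+\frac12$, $T+1$ and $T+\frac54$. On these windows
\[
a_\II<\min\{d_\I,a_\III\}\le\max\{d_\I,a_\III\}<a_\IV<d_\II<d_\III<d_\IV .
\]

Set the odometer to $0$ at the departure of user I. Users II, III and IV arrive at readings $-u$, $g$ and $s$, where $u=w-a_\II$. Put
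\[
\eta=p(2)-1,\qquad\zeta=p(3)-p(2),\qquad\kappa=\zeta-\eta,\qquad\kappa'=\frac{\kappa}{1-\zeta}.
\]
Both $\eta$ and $\zeta$ equal $\alpha+O(\alpha^2)$, and $\kappa=2\alpha^2+O(\alpha^3)$. Write $g^-=(-g)^+$. Integrating $p(q)$ gives
\begin{align*}
d_\I&=w+\eta u+\zeta g^-,&
d_\II&=w+p(3)-(1+\zeta)u-\zeta s+\zeta g^--\eta g^+,\\
a_\III&=w+\eta u+g-\eta g^-,&
d_\III&=d_\IV-s+g,\\
a_\IV&=w+\eta u+p(2)s+\zeta g^--\eta g^+,&
d_\IV&=w+p(3)-\kappa u+(1-\zeta)s+\kappa g^- .
\end{align*}

\emph{User IV.} His cost is a strictly convex quadratic in $s$. The first order condition $(1-\zeta)\varphi_\IV'(d_\IV)=\gamma p(2)$ fixes his departure at a constant $\hat d=d_\IV^*+O(\alpha)$. Hence
\[
s=s_0-\kappa'g^-,\qquad s_0:=\frac{\hat d-p(3)-w+\kappa u}{1-\zeta}.
\]

\emph{User III.} Let $Y=s_0-\hat d+d_\III^*$. This is an affine function of $(t,w)$, where $t=a_\II$, and
\[
Y=T+1-w+O(\alpha),\qquad\partial_tY=-\kappa',\qquad\partial_wY=-1+O(\alpha).
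\]
In terms of $\tilde g=g+\kappa'g^-$, the cost of user III is a constant plus $(\tilde g-Y)^2+\gamma\eta'\tilde g^-$, where $\eta'=(\eta+\kappa')/(1-\kappa')\ge\alpha$. So he chooses $g=Y^+$ if $Y\ge-\gamma\eta'/2$, and $\tilde g=Y+\gamma\eta'/2$ otherwise.

\emph{User II.} With these responses, $d_\II$ is a continuous piecewise-linear function of $t$ with slopes $1+O(\alpha)$. The one-sided optimality conditions give $\varphi_\II'(d_\II)=\gamma+O(\alpha)$. So in all cases
\begin{equation}\label{eq:aII}
a_\II=T+\tfrac12+O(\alpha).
\end{equation}
Where $Y\ge-\gamma\eta'/2$ we have $d_\II=\min\{\ell_0,\ell_1\}$, with
\[
\ell_1=(1+\zeta)t-\zeta w+p(3)-\zeta s_0,\qquad\ell_0=\ell_1-\eta Y .
\]
The slopes $\mu_i=\partial_t\ell_i$ are $1+O(\alpha)$, and $\mu_0-\mu_1=\eta\kappa'$. Also $\partial_w\ell_1=O(\alpha^2)$ and $\partial_w\ell_0=\eta+O(\alpha^2)$.

Let $t_i(w)$ minimize $\varphi_\II(\ell_i)-\gamma t$, and let $U_i(w)$ be the minimal value. At $t_i(w)$ the function $\ell_i$ equals the constant $\hat d_i$ defined by $\varphi_\II'(\hat d_i)=\gamma/\mu_i$, and $\hat d_1-\hat d_0=\Theta(\alpha^3)$. Thus $t_i(w)=T+\frac12+O(\alpha)$ is affine with slope $O(\alpha)$. Also $U_i$ is affine with slope $\gamma\,\partial_w\ell_i/\mu_i$. So $U_0-U_1$ is strictly increasing, and we let $w_0$ be its zero.

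The function $w\mapsto Y(t_i(w),w)$ is decreasing and vanishes at a point $z_i=T+1+O(\alpha)$. Since $\ell_0=\ell_1$ where $Y=0$, we have $U_1(z_0)\le U_0(z_0)$ and $U_0(z_1)\le U_1(z_1)$. Hence $z_1\le w_0\le z_0$, and
\begin{equation}\label{eq:Ysign}
Y(t_0(w_0),w_0)\ge0\ge Y(t_1(w_0),w_0).
\end{equation}
At $w=w_0$, therefore, the function $\min\{\ell_0,\ell_1\}$ takes the values $\hat d_0$ and $\hat d_1$ at $t_0$ and $t_1$. It follows that $t_1(w_0)-t_0(w_0)=\Theta(\alpha^3)$.

If $w\le w_0+\gamma\alpha/8$ then \eqref{eq:Ysign} shows that $Y\ge-\gamma\eta'/2$ on the whole window of user II. As $\varphi_\II$ is increasing near $d_\II^*$, his cost is then $\min_i\{\varphi_\II(\ell_i)-\gamma t\}$. He chooses $t_0(w)$ if $w<w_0$, he chooses $t_1(w)$ if $w>w_0$, and he chooses one of the two at $w_0$. In these cases $g\ge0$. Parts (a) and (b) follow with $F_i(w)=w+\eta(w-t_i(w))$. Part (c) follows from $d_\I\ge w+\eta u$ and \eqref{eq:aII}.
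\end{proof}

We turn to user I. Let $\psi_i(w)=\varphi_\I(F_i(w))-\gamma(w-1)$. These are quadratics with $\psi_i'(w)=2(w-d_\I^*)+O(\alpha)$ on $W$. In particular
\begin{equation}\label{eq:psi}
\psi_i'(w_0)=2\eps+O(\alpha),\qquad\psi_0(w_0)-\psi_1(w_0)=\Theta(\alpha^4).
\end{equation}
After a regular history $h$, the cost of a choice $w<w_0$ is
\[
J_h(w)=\psi_0(w)+\gamma\big(w-1-A_h(w)\big).
\]
If $q$ commuters are present at time $A_h(w)$ then $J_h'(w)=\psi_0'(w)-\gamma(1/\sigma_q-1)$. Here $1/\sigma_q-1$ increases with $q$ and lies between $\alpha q$ and $C\alpha q$. So $J_h$ is strictly convex. Let $w(h)$ be its minimizer on $[T+\frac78,w_0]$, and define
\[
r(h)=A_h(w(h)),\qquad Z(h)=\psi_1(w_0)-J_h(w(h)).
\]
Thus $r(h)$ is the best arrival time of user I on the early side of the jump. The number $Z(h)$ measures how far he is from preferring the late side.

Let $\omega_q$ be the smaller of $w_0$ and the solution of $\psi_0'(w)=\gamma(1/\sigma_q-1)$. By \eqref{eq:psi} there is an integer $M=\Theta(N^{2/3})$ such that
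\begin{equation}\label{eq:omega}
\omega_0=T+1-\eps+O(\alpha),\qquad\omega_q\le\omega_0+C\alpha q,\qquad\omega_q=w_0\ \text{ for }q\ge M .
\end{equation}
An arrival time $t$ precedes $r(h)$ exactly when, for some $q$, at least $q$ commuters are present at $t$ and $t<A_h(\omega_q)$. With $e_{n+1}:=\infty$ this gives
\begin{equation}\label{eq:r}
r(h)=\max_{0\le q\le n}\ \min\{A_h(\omega_q),\,e_{n+1-q}(h)\}.
\end{equation}

\begin{proposition}\label{prop:I}
Let $h$ and $h'$ be regular, and let $H=\|h'-h\|_1$.
\begin{enumerate}
\item[(a)] In the continuation of $h$, users II--IV meet no commuter, and $a_\I\ge r(h)$. If $Z(h)>0$ then $a_\I=r(h)$.
\item[(b)] If $Z(h)<0$ and $e(h)\le w_0-1$, then $a_\I\ge e(h)$.
\item[(c)] $Z(h)\le C\eps^2$, and $Z(h)>0$ if $e(h)\le T-2\eps$.
\item[(d)] $|Z(h')-Z(h)|\le C\alpha H$ and $|r(h')-r(h)|\le C\|h'-h\|_\infty$. If $h'\ge h$ coordinatewise then $r(h')\ge r(h)-C\alpha H$.
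\end{enumerate}
\end{proposition}

\begin{proof}
User I can arrive at $\max\{e(h),T\}$ and travel for $1+O(\alpha)$ time units. So in equilibrium $|d_\I-d_\I^*|\le0.02+o(1)$. Since $d_\I=w+O(\alpha)$, he chooses $w\in W$. By \eqref{eq:aII} his followers meet no commuter.

Every choice $w\ge w_0$ in $W$ costs at least $\psi_1(w_0)$. For $w\le w_0+\gamma\alpha/8$ this follows from Proposition \ref{prop:jump}(a,b), \eqref{eq:Arange} and \eqref{eq:psi}. For larger $w$, Proposition \ref{prop:jump}(c) shows that the cost is at least
\[
\psi_0(w)-C\alpha^2\ge\psi_0(w_0)+c\eps\alpha-C\alpha^2>\psi_1(w_0).
\]
If he chooses $w<w_0$ then $w=w(h)$, and he must do so when $Z(h)>0$. This proves (a). If $e(h)\le w_0-1$ then his cost tends to $\psi_1(w_0)$ as $w\downarrow w_0$. So $Z(h)<0$ forces $w\ge w_0$, and then $a_\I=w-1\ge e(h)$. This proves (b).

For (c), note that $J_h(w(h))\ge\psi_0(\omega_0)$, with equality if $e(h)\le\omega_0-1$, and that $\psi_1(w_0)-\psi_0(\omega_0)=\Theta(\eps^2)$.

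For (d), Lemma \ref{lem:dyn}(b) gives $|D_1(t;h')-D_1(t;h)|\le C\alpha H$ for $t\ge T-\frac12$. By \eqref{eq:Arange} and $D_1'\geq\frac12$, we get $|A_{h'}-A_h|\le C\alpha H$ on $W$. The bound on $Z$ follows. The bounds on $r$ follow from \eqref{eq:r} and Lemma \ref{lem:dyn}(b), applied to the times $e_j$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The general arrival game}\label{sec:general}

\begin{definition}
A vector $h'$ of arrival times of all commuters is \emph{calm} if $e(h')\le T+0.01$ and $Z(h')>0$. A history of length at most $n$ is \emph{active} if the commuters' vector in its continuation is not calm.
\end{definition}

By Proposition \ref{prop:I}(c), the continuation of an active history satisfies
\begin{equation}\label{eq:reach}
a_n\ge T-C .
\end{equation}
Our aim is to show that the empty history is active. We first describe calm continuations. We then find active histories close to time $T$, and finally work backwards in time.

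\subsection{Calm continuations}

For a history $h$ of length $k\in[1,n]$, let $\bar h$ be its completion in which all remaining commuters arrive at $a_k$. Suppose that $\bar h$ is regular. Let $R(h)$ be the departure time of users $k,\ldots,n$ when the commuters use $\bar h$, user I arrives at $r(\bar h)$, and nobody else arrives. The presence of user I stretches time by the factor $p(q+1)/p(q)$, so
\begin{equation}\label{eq:R}
R(h)=e+\alpha\int_{r}^{\max\{r,e\}}p(q(t)+1)\,dt,
\end{equation}
where $e=e(\bar h)$, $r=r(\bar h)$ and $q(t)=\#\{j:e_j(\bar h)>t\}$. The next lemma says that user $k$ never leaves later than $R(h)$, and that he gains from an active history.

\begin{lemma}\label{lem:gain}
Let $h$ have length $k\in[1,n]$, with $e(\bar h)\le T+0.01$.
\begin{enumerate}
\item[(a)] Decreasing $a_k$ by $s\le a_k-a_{k-1}$ decreases $R(h)$ by an amount in $[\theta s,2s]$, where $\theta=2-P-C\alpha$.
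\item[(b)] In the continuation of $h$ we have $d_k\le R(h)$.
\item[(c)] Let $K$ be a constant. If $h$ is active, $a_k\ge T-K$ and $e(\bar h)\le T+0.005$, then $d_k\le R(h)-cZ(\bar h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{lem:dyn}(c), $e$ decreases by an amount in $[(2-P)s,s]$. The times $r$ and $e_j$ change by $O(s)$, so the second term of \eqref{eq:R} changes by $O(\alpha s)$.

(b) and (c). Users I--IV arrive after $T-C$, by Lemma \ref{lem:wait}(a). If $a_k\le T-C-P$ then they do not meet user $k$, and Lemma \ref{lem:dyn}(a) gives $d_k\le e(\bar h)\le R(h)$. For both parts we may therefore assume that $a_k\ge T-K$ for a constant $K$. Let $h'\ge\bar h$ be the commuters' vector in the continuation.

Suppose first that $e(h')\ge e(\bar h)+0.005$. By Lemma \ref{lem:dyn}(b), $a_n-a_k\ge c_1$ for a constant $c_1>0$. Since $T\to\infty$, Lemma \ref{lem:wait}(c) applies to the commuters after $k$. The last $i$ of them wait at most $C\alpha(i+4)^2$ in total. Hence at least $c\sqrt N$ commuters arrive after $a_k+c_1/2$. Users I--IV delay user $k$ by only $O(\alpha)$, so Lemma \ref{lem:dyn}(a) gives
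\[
d_k\le e(\bar h)-c\alpha\sqrt N+C\alpha\le R(h)-cN^{-1/2}.
\]
Both claims follow, because $Z(\bar h)\le CN^{-2/3}$.

Suppose next that $e(h')<e(\bar h)+0.005$. Then $h'$ is regular and $a_n-a_k\le K$. Let $H=\|h'-\bar h\|_1$, and start from the schedule that defines $R(h)$. Delaying the commuters from $\bar h$ to $h'$ decreases $d_k$ by at least $c\alpha H$, by Lemma \ref{lem:dyn}(a). By Proposition \ref{prop:I}(a,d), $a_\I\ge r(h')\ge r(\bar h)-C\alpha H$. So moving user I to his actual arrival time increases $d_k$ by at most $C\alpha^2H$. Thus $d_k\le R(h)-c\alpha H$, which proves (b). Under the assumptions of (c), $h'$ is not calm although $e(h')\le T+0.01$. Hence $Z(h')\le0$, and $Z(\bar h)\le C\alpha H$ by Proposition \ref{prop:I}(d). This proves (c).
\end{proof}

The assumption $\rho<2/(4+\gamma)$ allows us to fix a constant $K_0$ with
\[
\max\Big\{\frac12,\ \frac{\gamma\rho}{2(1-2\rho)}\Big\}<K_0<1 .
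\]
The constant of Theorem \ref{thm:main} is $b=(1-K_0)/3$.

\begin{lemma}\label{lem:calm}
Let $h$ be a history of length $k<n$ that is not active.
\begin{enumerate}
\item[(a)] In its continuation, either $a_n=a_k$ or $d_n\le K_0$.
\item[(b)] If $a_k\ge0$ then $\bar h$ is calm, and there is no $t\ge a_k$ such that $(h,t)$ is active and its continuation has $d_{k+1}\le R(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $a_n>a_k$ and $d_n>K_0$. Let $j>k$ be the last commuter with a positive wait. By Proposition \ref{prop:I}(a), $d_j=d_n=R(a_1,\ldots,a_j)$. If user $j$ arrives earlier by a small $s>0$ then, by Lemma \ref{lem:gain}(a,b), his departure time lies in
\[
[\,d_j-s-(P-1),\ d_j-\theta s\,].
\]
Since $d_j>\frac12$, $P<2$ and $d_j^*\le0$, the midpoint of this interval exceeds $d_j^*$. So $\varphi_j$ is largest at the right endpoint. Optimality gives $\varphi_j(d_j)\le\varphi_j(d_j-\theta s)+\gamma s$, and hence $\theta\varphi_j'(d_j)\le\gamma$. Therefore
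\[
d_n\le d_j-d_j^*\le\frac{\gamma(1-\theta)}{2\theta}=\frac{\gamma\rho}{2(1-2\rho)}+o(1)<K_0,
\]
which is a contradiction.

(b) Here $d_n\ge1$, so by (a) the commuters use $\bar h$. User $k+1$ arrives at $a_k$ and leaves at $R(h)$. In particular $(h,a_k)$ is not active. If some $t>a_k$ led to $d_{k+1}\le R(h)$ then it would be strictly better for him, because $\varphi_{k+1}$ is increasing on $[0,\infty)$.
\end{proof}

\subsection{Amplification of the jump}

\begin{proposition}\label{prop:micro}
For every constant $K>0$ there is a constant $C$ such that every history of length $k\le n-CN^{2/3}$ with $a_k\ge T-K$ is active.
\end{proposition}

\begin{proof}
Suppose that such a history $h_k$ is not active. By Lemma \ref{lem:calm}(b), $\bar h_k$ is calm. We extend $h_k$ to histories $h_{k+1},\ldots,h_n$ by prescribing the waits, which need not be equilibrium choices. We then show by backward induction that all these histories are active, a contradiction.

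Write $Z_j=Z(\bar h_j)$. For $j\le n-2$, the wait of user $j+1$ will be either $0$ or $\lambda Z_j$, where $\lambda>0$ is a small constant. By Proposition \ref{prop:I}(d), if $\lambda$ is small enough then
\begin{equation}\label{eq:half}
Z_{j+1}\ge Z_j/2>0 .
\end{equation}
Each wait is $o(1)$, and we shall see that $e(\bar h_j)<w_0-1$ throughout. So all the vectors involved are regular.

\emph{Step 1: approaching the threshold.} Define $w_*\in(\omega_0,w_0)$ by $\psi_0(w_*)=\psi_1(w_0)$. By \eqref{eq:psi}, $w_0-w_*=\Theta(\alpha^4/\eps)$. Consider a regular vector whose last $M$ commuters arrive together. If $e\ge w_0-1$ then \eqref{eq:omega} and \eqref{eq:r} show that the minimizer of $J$ is $w_0$, so $Z<0$. Otherwise they give $r=\max\{e,\omega_0-1\}$ and
\[
Z=\psi_0(w_*)-\psi_0(\max\{e+1,\omega_0\}).
\]
So if $Z>0$ then $y:=w_*-1-e$ is positive, and
\[
c\eps\min\{y,\eps\}\le Z\le C\eps y .
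\]
Initially $y\le K+1$. By Lemma \ref{lem:dyn}(c), a wait of $\lambda Z_j$ reduces $y$ by at least $c\eps\min\{y,\eps\}$. After $O(\eps^{-2}+\eps^{-1}\log N)=O(N^{2/3})$ such waits we have $0<y\le N^{-10}$. If the constant in the proposition is large enough then more than $M$ commuters still remain.

Let $\nu=\lfloor N^{3/5}\rfloor<M$ and $i=n-\nu$. We prescribe zero waits for the following users up to user $i$. Then $0<Z_i\le N^{-10}$.

\emph{Step 2: the last $\nu$ commuters.} Each user $j$ with $i<j<n$ waits $\lambda Z_{j-1}$. User $n$ waits $\Delta_n=C_1Z_{n-1}/\alpha$, where $C_1$ is a large constant. We check inductively that $Z_j$ decreases.

As long as it does, the total of these waits is $O(N^{-9})$. So $e_i$ and $e_n$ both equal $w_*-1+O(N^{-9})$, and in particular they are less than $w_0-1$. In \eqref{eq:r}, the terms with $q\le\nu$ are at most $\omega_0-1+C\alpha\nu<e_i$, because $\alpha\nu=o(\eps)$. The terms with $q>\nu$ are at most $e_i$, with equality at $q=M$. Hence $r=e_i$. If user I enters at time $e_i$ then his travel time without followers is $1+X$, where
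\[
X=\sum_{j=i+1}^n\pi(n+1-j)(x_j-x_{j-1})
\]
and the $x_j$ are the odometer readings at arrival. Consequently
\[
Z=\psi_1(w_0)-\psi_0(e_i+1+X)-\gamma X .
\]
Pass from $\bar h_{j-1}$ to $\bar h_j$ by a wait $\Delta$. Then $x_j-x_{j-1}$ grows by an amount in $[\Delta/P,\Delta]$, and the other differences do not change. So $X$ grows by $\Theta(\alpha(n+1-j)\Delta)$. By Lemma \ref{lem:dyn}(a), $e_i$ changes by $O(\alpha(n+1-j)\Delta)$. Since $\psi_0'=O(\eps)$ near $w_*$,
\[
Z_{j-1}-Z_j=\Theta\big(\alpha(n+1-j)\Delta\big).
\]
This completes the inductive check. It also shows that $Z_n<0$ if $C_1$ is large enough, and that
\begin{equation}\label{eq:decay}
Z_{n-1}\le Z_i\exp(-c\alpha\nu^2)\le Z_i\exp(-cN^{1/5}).
\end{equation}

\emph{Step 3: backward induction.} The history $h_n$ is active because $Z_n<0$. By Proposition \ref{prop:I}(b), user I then meets no commuter, so
\[
d_n=e(h_n)\le e(\bar h_{n-1})+\Delta_n .
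\]
For the vector $\bar h_{n-1}$ we have $e-r=e_n-e_i\ge x_{i+1}-x_i\ge\lambda Z_i/P$. So \eqref{eq:R} gives
\[
R(h_{n-1})\ge e(\bar h_{n-1})+\alpha\lambda Z_i/P .
\]
By \eqref{eq:decay}, $\Delta_n<\alpha\lambda Z_i/P$. Thus $d_n<R(h_{n-1})$, and $h_{n-1}$ is active by Lemma \ref{lem:calm}(b).

Now let $k\le j\le n-2$, and suppose that $h_{j+1}$ is active. By Lemma \ref{lem:gain}(a,c) and \eqref{eq:half}, its continuation has
\[
d_{j+1}\le R(h_{j+1})-cZ_{j+1}\le R(h_j)+2\lambda Z_j-cZ_j/2 .
\]
The constant $c$ here does not depend on $\lambda$, so we may take $\lambda\le c/4$. Then $d_{j+1}\le R(h_j)$, and $h_j$ is active by Lemma \ref{lem:calm}(b). At $j=k$ this is the required contradiction.
\end{proof}

\subsection{Propagation to the first users}

An active history far from $T$ has many followers who stay away, because only many waits can cover the distance to $T$.

\begin{lemma}\label{lem:spread}
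There is $\xi=\Theta(\sqrt N)$ such that the following holds for every large enough constant $K$. Let $(h,t)$ be active, with $t\le T-K$, and define $x$ by $L(x)=T-t^+$. Then at least $x-\xi$ commuters arrive after $t+P$ in the continuation.
\end{lemma}

\begin{proof}
Let $i$ be the last user with $a_i\le t+P$. By \eqref{eq:reach}, $i<n$ if $K$ is large. Apply Lemma \ref{lem:wait}(b) to the first $i$ arrivals. Together with \eqref{eq:reach} it gives
\[
L(x)\le L(N-i)+C\big(1+(N-i)/\sqrt N\big).
\]
Since $L(y+z)-L(y)\ge\alpha(yz+z^2/2)$, the right side is at most $L(n-i+\xi)$ when $\xi$ is a large multiple of $\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal S(k,t)$ be the statement that every history of length $k$ with $a_k\ge t$ is active. It implies $\mathcal S(k-1,t)$, since a history is active whenever the next history in its continuation is active. Fix a large constant $K$. By Proposition \ref{prop:micro}, $\mathcal S(k_1,T-K)$ holds for some $k_1=N-O(N^{2/3})$ with $k_1<n$.

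\emph{From $T-K$ down to $0$.} Suppose that $\mathcal S(k,t)$ holds with $0<t\le T-K$, and let $L(x)=T-t$. Then $x\ge c\sqrt{KN}$ with $c$ independent of $K$, so $x$ is at least a large multiple of $\xi$. We claim that
\begin{equation}\label{eq:far}
\mathcal S\big(k-1,\ (t-\pi(x-\xi))^+\big)
\end{equation}
holds. Let $h$ have length $k-1$, with $(t-\pi(x-\xi))^+\le a_{k-1}<t$. The history $(h,t)$ is active. Let $i$ be the last user who arrives by time $t+P$ in its continuation. By Lemma \ref{lem:spread}, $n-i\ge x-\xi$. By Lemma \ref{lem:dyn}(a,c),
\[
d_k\le D_{i-k+1}(t;h)\le D_{n-k+1}(t;h)-\pi(n-i)\le D_{n-k+1}(a_{k-1};h)=e(\bar h)\le R(h).
\]
So $h$ is active by Lemma \ref{lem:calm}(b), and \eqref{eq:far} holds.

Until $t$ reaches $0$, each application of \eqref{eq:far} increases $x$ by at least
\[
\frac{\pi(x-\xi)}{\pi(x+1)}\ge1-\frac{C\xi}{x}\ge\frac12 .
\]
The terms $C\xi/x$ therefore sum to $O(\xi\log N)$. As $t=0$ corresponds to $x=m$, at most $m+O(\sqrt N\log N)$ applications are needed. So $\mathcal S(k_2,0)$ holds for some $k_2\le N-m$ with $k_2=N-m-O(N^{2/3})$. All indices here and below are positive, because $(N-m)/N^{2/3}\to\infty$.

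\emph{Below $0$.} Suppose that $\mathcal S(k,t)$ holds with $t\le0$ and $k_2-N^{2/3}\le k\le k_2$. Then $k\ge N-2m$, so $d_k^*\in[-b,0]$. We claim that
\begin{equation}\label{eq:near}
\mathcal S(k-1,\ t-\alpha bm/2)
\end{equation}
holds. Suppose that $h$ has length $k-1$, satisfies $t-\alpha bm/2\le a_{k-1}<t$, and is not active. Let $a$ and $d$ be the arrival and departure times of user $k$ in its continuation. Put
\[
E=d-D_1(a;h)\ge0,\qquad\tilde d=\max\{d,d_k^*\}.
\]
By Lemma \ref{lem:calm}(a), either all remaining commuters arrive at $a_{k-1}$, or all of them arrive by $K_0-1=-3b$ and leave by $K_0$. In both cases $d\le2$. If $\tilde d-d\le b$ then $d\ge-2b$, so each later commuter travels with user $k$ for a time of at least $b$. Lemma \ref{lem:dyn}(a) then gives $E\ge\alpha b(n-k)$. Thus
\begin{equation}\label{eq:alt}
\tilde d-d\ge b\qquad\text{or}\qquad E\ge\alpha bm/2 .
\end{equation}

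Let user $k$ deviate to the time $t'$ with $D_1(t';h)=\tilde d$. Since $D_1'\le1$, \eqref{eq:alt} gives $t'\ge a+(\tilde d-d)+E\ge t$. So $(h,t')$ is active. Also $t'\le1$, so by Lemma \ref{lem:spread} at least $m-O(\sqrt N)$ of his followers do not meet him. Only $O(N^{2/3})$ followers remain, and he leaves at $\tilde d+O(N^{-1/3})$. Finally, $\tilde d-t'\le D_1(a;h)-a$. The deviation therefore reduces his cost by at least
\[
(\tilde d-d)^2+\gamma E-O(N^{-1/3}).
\]
This is positive by \eqref{eq:alt} and $m/N^{2/3}\to\infty$. The contradiction proves \eqref{eq:near}.

\emph{Conclusion.} By Lemma \ref{lem:wait}(a) there is a constant $C_2$ such that $a_k\ge-C_2$ on the equilibrium path for all $k\ge N-2m$. After $O(1/(\alpha m))=o(N^{1/3})$ applications of \eqref{eq:near} we obtain $\mathcal S(k,-C_2)$ for such a $k$. So the equilibrium path passes through an active history, and \eqref{eq:reach} holds on it. This is the claim for $k=n$. For $N-m\le k<n$, Lemma \ref{lem:wait}(b) gives
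\[
L(m)-C\le a_n\le a_k+C_2+L(N-k)+Cm/\sqrt N,
\]
as required.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Price of anarchy and fluid approximation}\label{sec:poa}

We first record the benchmarks. As in \cite{RHV}, a Cournot Nash equilibrium (CNE) is an ordered vector in which every $a_i$ minimizes $c_i$ over $[a_{i-1},\infty)$, given the choices of the other users. The next proposition holds whether a user who delays past a follower is overtaken by him or delays him too.

\begin{proposition}\label{prop:bench}
\begin{enumerate}
\item[(a)] Let $\rho\in(0,1)$. For any desired times, the optimal total cost and the total cost of every CNE lie between $\gamma N$ and $CN$.
\item[(b)] Let $\rho<2/(4+\gamma)$. If all $N$ desired times lie in $[-B,0]$, then in every SPNE all departures lie in $[-B-C,1]$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Every user pays at least $\gamma$, and at most $C$ if he arrives at $d_i^*-1$. This bounds the optimum. In a CNE, a user with $a_i<d_i^*-1$ can move to $d_i^*-1$, so nobody is early by more than $C$. If $a_i>a_{i-1}$ then arriving earlier by a small $s$ decreases $d_i$ by $\Theta(s)$, by Lemma \ref{lem:dyn}(b). Hence $\varphi_i'(d_i)\le C$, and user $i$ is late by at most $C$. Users who arrive together with him also leave with him, and their desired times are no earlier.

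(b) Repeat the proof of Lemma \ref{lem:calm}(a) for the empty history, with $n=N$ and $R(h)=e(\bar h)$. The two properties of $R$ used there now follow from Lemma \ref{lem:dyn}(a,c). We get $d_N\le K_0$. The lower bound is Lemma \ref{lem:wait}(a).
\end{proof}

Define
\[
\Lambda(s)=-s-\frac{\log(1-\rho s)}\rho,\qquad\Gamma(\rho)=\int_0^1\big(\Lambda(1)-\Lambda(s)\big)^2ds .
\]
Then $L(sN)/N\to\Lambda(s)$ uniformly on $[0,1]$, and $\Gamma(\rho)\sim2\rho^2/15$ as $\rho\to0$.

\begin{corollary}\label{cor:sharp}
Let $\rho<2/(4+\gamma)$, and take $m=\lfloor N-N^{3/4}\rfloor$ in Theorem \ref{thm:main}. Then for any $d_1^*\le\cdots\le d_n^*$ in $[-b,0]$, every SPNE satisfies
\[
d_k=L(N)-L(N-k)+O(N^{3/4}),\qquad k=1,\ldots,N-4,
\]
and has total cost $(\Gamma(\rho)+o(1))N^3$. No SPNE of any instance has total cost above $(\Gamma(\rho)+o(1))N^3$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:upper} and \ref{thm:main}, noting that $L(N)-L(m)=O(N^{3/4})$. For $k<N-m$, Theorem \ref{thm:upper} alone gives $d_k=O(N^{3/4})$. Travel times contribute $O(N)$ to the total cost, and the squared deviations form a Riemann sum.
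\end{proof}

\begin{corollary}\label{cor:poa}
Let $\rho\in(0,1)$ and $\gamma>0$ be arbitrary. The supremum, over desired times, of the ratio of the SPNE total cost to the optimal total cost is $\Theta(N^2)$. This holds both for the worst and for the best SPNE. For CNE the ratio is $O(1)$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper} and Proposition \ref{prop:bench}(a). For the lower bound choose $\tau\in(0,1)$ with $\tau\rho<2/(4+\gamma)$, and let $N'=\lfloor\tau N\rfloor$. Give the last $N'$ users the desired times of Corollary \ref{cor:sharp} for a population of size $N'$. Give all other users the desired time $-N^2$.

By Theorem \ref{thm:upper} the latter users leave by time $-N^2+CN$. So the system is empty for any arrival of the next user after time $-N$. After such arrivals the strategies are subgame perfect for the $N'$-user game. Earlier arrivals are suboptimal for that user whatever follows. Hence the last $N'$ users play an SPNE outcome of the $N'$-user game, and it costs $\Theta(N^3)$.
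\end{proof}

\begin{corollary}\label{cor:fluid}
Let $\rho<2/(4+\gamma)$. Let $G$ be any compactly supported distribution, and let $d_k^*$ be its $k/N$ quantile. In every SPNE all departures lie in a bounded interval that does not depend on $N$. By changing only the last four desired times, one can achieve either of the following.
\begin{enumerate}
\item[(a)] In every SPNE, a fraction of the users that is bounded away from zero is late by order $N$.
\item[(b)] The mean squared change of the desired times tends to $0$, while the average cost in every SPNE is at least $c\sqrt N$.
\end{enumerate}
In both cases the empirical distribution of the desired times still converges to $G$.
\end{corollary}

\begin{proof}
Translate time so that the support of $G$ ends at $0$. The first claim is Proposition \ref{prop:bench}(b). Choose $\tau>0$ with $2\tau<G([-b,0])$. Theorem \ref{thm:main} then applies with $m=\lfloor\tau N\rfloor$, and also with $m=\lfloor N^{7/10}\rfloor$. Since $L(m/2)\le L(m)/2$, at least $m/2-4$ users are late by at least $T/3$. For the first choice $T$ is of order $N$, which gives (a). For the second $T=\Theta(N^{2/5})$. The mean squared change is then of order $T^2/N\to0$, and the average cost is at least $cmT^2/N\ge c\sqrt N$.
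\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}\label{sec:conclusion}

With two users and weak interaction, the sequential and simultaneous arrival games have similar outcomes \cite{RHV}. We have shown that this similarity can fail for large populations at every positive load. The worst sequential delay is of order $N$, and for $\rho<2/(4+\gamma)$ we found its exact profile. It occurs in all equilibria of an open set of instances, so it cannot be avoided by selecting among equilibria.

The argument uses two features of the model. One is the order constraint, through which the wait of one user is passed on to all his followers. The other is exact optimization, as the incentives in Proposition \ref{prop:micro} are extremely small. The results should therefore be read as statements about the model and its solution concept. They do not predict the behaviour of users with limited foresight.

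Two questions remain open. In our instances $T/N^{1/3}\to\infty$, and we do not know whether the SPNE can stay away from the fluid equilibrium at light loads when all desired times lie in a fixed interval. Also, for $\rho\ge2/(4+\gamma)$ we have determined only the order of the worst total cost. The upper bound $(\Gamma(\rho)+o(1))N^3$ is still valid there, but our description of calm continuations no longer applies.

\end{document}
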